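# Minimum-effort $H_\infty$ kinematic control on compact manifolds using smooth feedback of finite order

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the best global $H_\infty$ attenuation that smooth feedback can approach for a fully actuated kinematic system on a compact connected manifold without boundary. The system has an additive velocity disturbance. Its error is a Lipschitz function $h$ that vanishes only at the target, and the norm of its input is bounded pointwise by a smooth positive function $b$. No feedback rule, continuous or not, attenuates below $\gamma_*=\max h/b$. We prove that, for large $k$, smooth time-invariant controllers with $k$ states attain $\gamma_*+O(k^{-2})$ and drive the error to zero from every initial state, although not uniformly. The exponent cannot be improved in general: for a specific pair $h,b$ on $SO(3)$, every locally Lipschitz controller with $k$ states exceeds $\gamma_*$ by at least a constant times $k^{-2}$. For the orientation error used in dual quaternion control, a smooth closed-form controller attains $\gamma_*$ exactly without depending on the sign of the quaternion.

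## 1. Introduction

A kinematic controller should attenuate disturbances while commanding velocities that are as small as possible. Figueredo et al. (2021) studied this trade-off for the end-effector pose of a manipulator. They showed that proportional feedback of a dual quaternion error attains any prescribed $H_\infty$ level, and they found the least proportional gain allowed by their dissipation inequalities.

Their solution relies on an identity of the unit quaternions: the gradient of the real part has exactly the norm of the imaginary part. The argument does not extend to general error functions or configuration spaces. Moreover, the control law is not a function of the orientation alone, since it needs a choice of quaternion sign.

The general problem leads to a Hamilton–Jacobi–Isaacs inequality (van der Schaft, 1992). Solutions are known for particular attitude costs (Dalsmo and Egeland, 1997; Aslam and Haydar, 2021), but global designs face a topological obstacle. On a compact manifold, continuous feedback cannot make an equilibrium globally asymptotically stable (Bhat and Bernstein, 2000); see Belabbas and Ko (2024) for dynamic feedback. Robust global designs therefore use discontinuous or hybrid feedback (Malisoff et al., 2006; Mayhew et al., 2011; Kussaba et al., 2017; Wang and Tayebi, 2020).

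Those works leave open how much attenuation is lost by requiring smoothness when the effort is limited. They also leave open how that loss depends on the number of controller states. For linear plants with state feedback, controller states bring no improvement (Khargonekar et al., 1988).

### 1.1. Statement of contributions

We answer both questions for fully actuated kinematics on compact connected manifolds without boundary, under a smooth positive bound on the input norm. The contributions are:

1. Smooth controllers of order $k$ that come within $O(k^{-2})$ of the optimum over all feedback rules and regulate the error from every initial state (Theorem 1). This identifies the minimum instantaneous effort for a prescribed attenuation (Corollary 1).
2. A matching lower bound for a specific problem on $SO(3)$, valid for all locally Lipschitz controllers. In that problem no finite order is optimal (Theorem 2).
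3. An exactly optimal, smooth, sign-independent controller for the quaternion error of Figueredo et al. (Theorem 3).

Several ingredients have precedents. Our storage function is a generating family built from broken geodesics (Milnor, 1963; Chaperon, 1984). Generating families have been used to select nonsmooth solutions of Hamilton–Jacobi equations (McCaffrey, 2006), whereas we keep their auxiliary variables as controller states. Synergistic hybrid control relocates critical points by diffeomorphisms (Berkane and Tayebi, 2015), and Wang and Tayebi (2020) use a potential on $SO(3)\times\mathbb R$ together with resets. Virtual elastic paths appear in Quinlan and Khatib (1993).

## 2. Preliminaries

Let $M$ be a smooth, compact, connected Riemannian manifold without boundary, of dimension $n\ge1$, with norm $|\cdot|$ and target $o\in M$. The plant is

$$\dot x=u+w,\tag{1}$$

where $u$ is the input and $w$ is the disturbance. A *motion* is a locally absolutely continuous curve with locally square-integrable velocity. Any motion can be imposed on a closed loop by the disturbance $w=\dot x-u$.

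Fix $m$ such that $TM$ embeds as a subbundle of $M\times\mathbb R^m$. Whitney's immersion theorem allows $m=2n$, and on a Lie group one may take $m=n$.

Homology has coefficients in $\mathbb Z_2$. We use four classical results.

- **(F1)** On a connected manifold of dimension at least two, compactly supported diffeomorphisms act transitively on ordered lists of distinct points of any fixed finite length (Michor and Vizman, 1994).
- **(F2)** Under concatenation, the homology of the loop space of $S^2$ is a polynomial ring on one class of degree one. That class is represented by the loops that descend a variable meridian and return along a fixed one (Bott and Samelson, 1953).
- **(F3)** Suppose two points of a complete Riemannian manifold are not conjugate along any geodesic. The piecewise smooth paths on $[0,1]$ joining them with energy at most $l^2$ have the homotopy type of a CW complex with one $i$-cell for each geodesic of index $i$ and length at most $l$ (Milnor, 1963, Theorem 16.3).
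- **(F4)** An open subset of $\mathbb R^k$, $k\ge1$, has no homology in degrees $k$ and higher (Hatcher, 2002, Proposition 3.29).

### 2.1. Dual Quaternion Error Kinematics

Suppose the manipulator Jacobian has full row rank and the feedforward term of Figueredo et al. (2021) is applied. Let $r=\eta+\mu$ be the unit quaternion of the pose error, split into real and imaginary parts, and let $p$ be its translation. Then

$$\dot r=\tfrac12(u+w)r,\qquad \dot p=u'+w'+(u+w)\times p,\tag{2}$$

where $(u,u')$ is the feedback twist and $(w,w')$ is the total disturbance twist.

The input $u'=-p/\gamma$ gives $\gamma\frac{d}{dt}|p|^2\le\gamma^2|w'|^2-|p|^2$, whatever the rotation does. Thus only the first equation in (2) needs attention. It is (1) on $SO(3)$, with distance measured by the rotation angle.

## 3. Disturbances and Effort Constraints

### 3.1. Error and Effort Definitions

The *error* is a Lipschitz function $h:M\to[0,\infty)$ that vanishes exactly at $o$. The *effort bound* is a smooth function $b:M\to(0,\infty)$, and inputs must satisfy $|u|\le b(x)$. Define

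$$\gamma_*\triangleq\max_M h/b .$$

The *effort metric* has norm $\|v\|=b|v|$ on vectors and $\|\xi\|=|\xi|/b$ on covectors. Distances $d$, lengths and geodesics on $M$ refer to this metric unless stated otherwise. Since $h$ is Lipschitz, we can fix $\lambda>0$ such that

$$h\le\gamma_*\,b\,\delta,\qquad \delta(x)\triangleq\min\{1,\lambda\, d(x,o)\}.\tag{3}$$

### 3.2. Performance Under Disturbances

A *controller of order $k$* is a locally Lipschitz system

$$u=\alpha(x,\theta),\qquad\dot\theta=F(x,\theta),\qquad\theta\in\mathbb R^k,$$

with $|\alpha(x,\theta)|\le b(x)$ and a designated initial state $\theta_0$. We require that $\theta$ have no finite escape time, for any initial value and any continuous signal $x$.

**Definition 1.** The controller *attains level $\gamma$* if every closed-loop trajectory starting at $(o,\theta_0)$ satisfies

$$\int_0^T h(x)^2\,dt\le\gamma^2\int_0^T|w|^2\,dt\qquad\text{for all }T\ge0.\tag{4}$$

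It *regulates globally* if the following hold:

1. For $w=0$, the point $(o,\theta_0)$ is a locally exponentially stable equilibrium.
2. For every initial state and every $w\in L_2$, the state is bounded and $x(t)\to o$.

Let $\gamma_k$ be the infimum of the levels attained with order $k$, with $\gamma_k=\infty$ if there are none. Adding idle states shows that $\gamma_k$ is nonincreasing.

**Lemma 1.** *(a) Consider any feedback rule that produces a measurable input along every motion. If it satisfies (4) and $|u|\le\bar b(x)$ for a bounded function $\bar b$, then $\bar b\ge h/\gamma$ everywhere. In particular, no rule with $|u|\le b$ attains a level below $\gamma_*$.*

*(b) $\gamma_0=\infty$.*

*Proof.* (a) Move the state from $o$ to a point $y$ and hold it there. While it is held, $|w|=|u|\le\bar b(y)$. Dividing (4) by $T$ and letting $T\to\infty$ gives $h(y)\le\gamma\bar b(y)$.

(b) Suppose a static controller attains a finite level, and let $\Phi_t$ be its undisturbed flow. Moving from $o$ to $y$ along a shortest geodesic at unit speed takes disturbance energy at most a constant times $d(o,y)$. Fix $z\ne o$, move to $y=\Phi_{-T}z$, and then set $w=0$. By (4),

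$$\int_{-T}^0h(\Phi_tz)^2\,dt\le c\,d(o,\Phi_{-T}z),$$

with $c$ independent of $T$. The right side is bounded, so the integral over $(-\infty,0]$ is finite. Hence $\Phi_{-T}z\to o$ along a sequence $T\to\infty$. The inequality then forces that integral to vanish, which contradicts $h(z)>0$. ∎

## 4. $H_\infty$ Control Strategies

A storage function for a level near $\gamma_*$ needs slope close to one, in the effort metric, wherever $h/b$ is close to its maximum. If the function depends on controller states that descend its gradient quickly, the slope matters only where those states are stationary. We enforce it with a virtual chain whose links have constant tension over a wide range of lengths.

**Theorem 1 (Near-optimal smooth control).** *Let $M,m,h,b$ be as in Sections 2 and 3. There is a constant $C>0$, depending only on the Riemannian manifold $M$ and on $h,b$, with the following property. Let $\rho>0$ be such that no geodesic of the effort metric of length at most $2\rho$ has conjugate points. For every integer $N\ge2C/\rho$, some smooth controller of order $mN+1$ regulates globally and attains the level*

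$$\gamma=\gamma_*\left(1+\frac{C^2}{\rho^2N^2}\right).\tag{5}$$

*Consequently, $\gamma_*\le\gamma_k\le\gamma_*+O(k^{-2})$ as $k\to\infty$. If the effort metric has no conjugate points, then $\gamma_{m+1}=\gamma_*$.*

*Proof.* Appendix A provides a smooth function $U$ on $M\times\mathbb R$, independent of $s$ for large $|s|$, such that $W(x,s)=s^2+U(x,s)$ is nonnegative, vanishes exactly at $(o,0)$, has only nondegenerate critical points, and satisfies

$$\|\partial_xW\|\ge2\lambda\,d(x,o)\quad\text{wherever }\partial_sW=0.\tag{6}$$

Set

$$A=\sup|U|,\qquad C=1+2A,\qquad \epsilon=\frac{C}{\rho N}\le\frac12 .$$

**(Storage function)** Choose a smooth function $\operatorname{sat}:[0,\infty)\to[0,1]$ with $\operatorname{sat}(t)=t$ near zero, $\operatorname{sat}(t)\ge t$ on $[0,1]$, and $\operatorname{sat}(t)=1$ for $t\ge1/2$. Choose $\sigma>0$ with $N\sigma\le\min\{1,1/(2\lambda)\}$. In particular, $\sigma<\rho$.

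The link energy is a smooth function $E:[0,2\rho)\to[0,\infty)$ such that

$$E(0)=0,\qquad E'(l)=\operatorname{sat}(l/\sigma)\ \text{ on }[0,\rho],\qquad E'\ge1\ \text{ on }[\rho,2\rho),$$

and $E(l)\to\infty$ as $l\to2\rho$. For $v\in T_yM$, let $e(v)$ be the vector in the same direction with $E(\|e(v)\|)=\|v\|^2$. This map is linear near zero. It is therefore a smooth diffeomorphism onto the open ball of radius $2\rho$.

By polar decomposition, we may assume that the embedding $TM\subset M\times\mathbb R^m$ is isometric for the effort metric. Let $P_y:\mathbb R^m\to T_yM$ be the orthogonal projection. The controller state is $\theta=(s,a)$, with $a=(a_1,\dots,a_N)\in(\mathbb R^m)^N$ and $\theta_0=0$. It determines the nodes

$$y_0=x,\qquad y_i=\exp_{y_{i-1}}e(P_{y_{i-1}}a_i),\qquad i=1,\dots,N.$$

Choose a smooth $\chi:[0,\infty)\to[0,1]$ that equals one on $[0,1]$, vanishes on $[1+2A/\epsilon,\infty)$, and satisfies $|\chi'|\le\epsilon/A$. Define

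$$V(x,\theta)=s^2+|a|^2+\chi(|a|^2)\,U(y_N,s).\tag{7}$$

Since $V=(1-\chi)s^2+|a|^2+\chi W(y_N,s)$, the function $V$ is nonnegative and vanishes exactly at $(o,0)$.

The difference $V-|\theta|^2$ vanishes for large $|a|$ and is independent of $s$ for large $|s|$. It is therefore bounded, with bounded derivatives. It follows that

$$\tau\triangleq\|\partial_xV\|$$

is bounded, that $|\partial_\theta V|\to\infty$ as $|\theta|\to\infty$, and that $\Sigma\triangleq\{\partial_\theta V=0\}$ is compact.

**(Stationary controller states)** We claim that, at every point of $\Sigma$,

$$|\tau-1|\le\epsilon\qquad\text{or}\qquad\delta(x)\le\tau<1.\tag{8}$$

Let $a_i^\perp$ be the coordinates of $a_i-P_{y_{i-1}}a_i$ in a local orthonormal frame of $(TM)^\perp$. No link has conjugate points, so $(y_0,\dots,y_N,a_1^\perp,\dots,a_N^\perp,s)$ are local coordinates. This change of coordinates preserves $x$. Hence it changes neither $\Sigma$ nor the value of $\partial_xV$ on $\Sigma$.

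If $l_i$ is the length of the $i$th link, then

$$|a|^2=\sum_iE(l_i)+\sum_i|a_i^\perp|^2 .$$

By the first variation formula, the differential of $E(l_i)$ with respect to either endpoint has norm $E'(l_i)$. This also holds at $l_i=0$. Put

$$\kappa=1+\chi'(|a|^2)\,U(y_N,s)\in[1-\epsilon,1+\epsilon].$$

Since $\kappa>0$, stationarity in $a_i^\perp$ gives $a_i^\perp=0$. Stationarity in the interior nodes shows that all the tensions $E'(l_i)$ have a common value $\nu$. Differentiation in $y_0$ and stationarity in $y_N$ and $s$ give

$$\tau=\kappa\nu=\chi(|a|^2)\,\|\partial_xU(y_N,s)\|,\qquad 2s+\chi(|a|^2)\,\partial_sU(y_N,s)=0.\tag{9}$$

There are three cases.

- If $\nu=1$, then $\tau=\kappa$ and the first alternative in (8) holds.
- If $\nu>1$, then every $l_i>\rho$. Thus $|a|^2\ge N(\rho-\sigma)\ge C/\epsilon-1\ge1+2A/\epsilon$, so $\chi=0$. This contradicts (9).
- If $\nu<1$, then every $l_i\le\sigma\nu$. Thus $|a|^2\le N\sigma\le1$ and $\chi=\kappa=1$. By (6) and (9), $d(y_N,o)\le\tau/(2\lambda)$. Also $d(x,y_N)\le N\sigma\nu\le\tau/(2\lambda)$. Hence $\lambda d(x,o)\le\tau<1$.

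This proves (8).

At a critical point of $V$ we have $\tau=0$. Then $x=o$, $a=0$, and $(o,s)$ is critical for $W$. Near such a point, $(y_N,s,a)$ are coordinates and $V=W(y_N,s)+|a|^2$. All critical points of $V$ are therefore nondegenerate and lie over the target.

**(Disturbance attenuation)** The controller is

$$u=-\frac{\operatorname{sat}(\tau)}{\tau}\,\nabla_xV,\qquad\dot\theta=-K\,\partial_\theta V,\tag{10}$$

where $\nabla_x$ is the gradient in the original metric and $K$ is chosen below. It is smooth because $\operatorname{sat}(\tau)/\tau=1$ for small $\tau$. Since $|\nabla_xV|=b\tau$, we have $|u|=b\operatorname{sat}(\tau)\le b$. There is no finite escape because $\partial_\theta V-2\theta$ is bounded.

Let $\beta=\gamma_*^2/\gamma^2=(1+\epsilon^2)^{-2}$. Since $\epsilon\le1/2$, we have $\beta<1-\epsilon^2$. Completing the square in $w$ and using (3) yields

$$2\dot V+\frac{h^2}{\gamma^2}-|w|^2\le b^2\mathcal H-2K|\partial_\theta V|^2,\qquad \mathcal H\triangleq\tau^2-2\tau\operatorname{sat}(\tau)+\beta\delta^2.\tag{11}$$

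We show that there are $c_1,K_1>0$ such that, everywhere,

$$\mathcal H+c_1\tau^2\le K_1|\partial_\theta V|^2.\tag{12}$$

First take a point of $\Sigma$ with $\tau>0$. The first alternative in (8) gives $\mathcal H\le\epsilon^2-1+\beta<0$. The second gives $\mathcal H\le-(1-\beta)\tau^2<0$. By continuity, (12) holds nearby for small $c_1$.

Next take a point of $\Sigma$ with $\tau=0$. It is a nondegenerate critical point, so the components of $(\partial_xV,\partial_\theta V)$ in a chart are local coordinates. Every nearby point is therefore within a constant times $|\partial_\theta V|$ of a point of $\Sigma$ at which $\tau$ is small. There, (8) gives $\delta\le\tau$. Both $\delta$ and $\tau$ are locally Lipschitz, so

$$\delta\le\tau+c_2|\partial_\theta V|$$

on a neighborhood. On a smaller neighborhood $\mathcal H=-\tau^2+\beta\delta^2$. Since $\beta<1$, Young's inequality gives (12) there.

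Finitely many of these neighborhoods cover $\Sigma$. Outside their union, $|\partial_\theta V|$ has a positive lower bound, while $\mathcal H$ and $\tau$ are bounded. Taking the least $c_1$ and enlarging $K_1$ proves (12).

Choose $2K>K_1\max b^2$. Then, for some $c>0$,

$$2\dot V\le|w|^2-\frac{h^2}{\gamma^2}-c\left(\tau^2+|\partial_\theta V|^2\right).\tag{13}$$

Integration from $(o,0)$ gives (4).

**(Global regulation)** Near $(o,0)$, both $V$ and $|dV|^2$ are comparable to the squared distance from that point. Hence (13) gives local exponential stability when $w=0$.

For any initial state and $w\in L_2$, inequality (13) shows that the state is bounded and $\int_0^\infty|dV|^2dt<\infty$. The trajectory is uniformly continuous, since its velocity is a bounded term plus an $L_2$ term. By Barbalat's lemma, $dV\to0$. All critical points lie over $o$, so $x(t)\to o$.

Finally, compactness of $M$ provides an admissible $\rho$. Taking $N=\lfloor(k-1)/m\rfloor$ and using Lemma 1 gives the bounds on $\gamma_k$. If there are no conjugate points, take $N=1$ and let $\rho\to\infty$. ∎

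**Corollary 1 (Minimum instantaneous control effort).** *Let $M$ and $h$ be as above. For all $\gamma,\Delta>0$, some smooth controller of finite order regulates globally, attains level $\gamma$, and satisfies*

$$|u|\le h(x)/\gamma+\Delta .$$

*No feedback rule attaining level $\gamma$ obeys a bounded effort constraint that is smaller than $h/\gamma$ at any point.*

*Proof.* Choose a smooth $b$ with $h/\gamma<b\le h/\gamma+\Delta$. Then $\gamma_*<\gamma$, and Theorem 1 applies with $N$ large. The second assertion is Lemma 1(a). ∎

## 5. Lower Bound on the Controller Order

The states in Theorem 1 store a path. We now show that, for a suitable problem, any nearly optimal locally Lipschitz controller needs a comparable number of states. The proof assumes neither a storage function nor stability.

**Theorem 2 (Sharpness of the inverse-square rate).** *On $SO(3)$ with the rotation-angle metric, there are $h$ and $b$ as in Section 3 such that $\gamma_*=1$ and*

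$$\gamma_k\ge1+\frac1{2(\pi k+106)^2}\qquad\text{for all }k\ge1.\tag{14}$$

*For this problem, $\gamma_k-\gamma_*$ is bounded above and below by positive multiples of $k^{-2}$ as $k\to\infty$.*

*Proof.* **(Error and effort bound)** In geodesic polar coordinates, the rotation-angle metric is $dR^2+4\sin^2(R/2)\,g_{S^2}$ for $0<R<\pi$, where $g_{S^2}$ is the metric of the unit sphere. Define $s$ and $b$ by

$$\log\tan(R/4)=-2+\arctan(\sinh s),\qquad b=\frac{\cosh s}{2\sin(R/2)},\qquad|s|\le300,$$

and extend $b$ to a smooth positive function on $SO(3)$. On the shell $\mathcal U=\{|s|<300\}\cong(-300,300)\times S^2$, the effort metric is

$$ds^2+\cosh^2\!s\;g_{S^2}.$$

Its *neck* $\{s=0\}$ is a unit sphere. Let $\mathsf n$ be the north pole of $S^2$. By homogeneity, we may place the shell so that $o=(100,\mathsf n)$.

Set $h=b\min\{1,d(\cdot,o)\}$, and let $B$ be the open unit ball about $o$. Then $h=b$ outside $B$ and $\gamma_*=1$.

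Define $\Pi:\mathcal U\to S^2$ by keeping the longitude and replacing the colatitude $\vartheta$ by

$$\max\{0,\ \vartheta-q(s)(\pi-\vartheta)\},$$

where $q=0$ for $s\le3$, $q=1$ for $s\ge10$, and $q$ is affine in between. For $s\le3$ this is the ordinary projection. In general it is $2$-Lipschitz in the sphere variable and $(\pi/7)$-Lipschitz in $s$. Consequently:

- $\Pi$ never increases speed, because $\pi/7+2/\cosh3<1$.
- It at least halves speed where $|s|>10$.
- It equals $\mathsf n$ where $d(\cdot,o)<90$. Indeed, such points have $s>10$ and $\vartheta\le90/\cosh10<\pi/2$.

Let $\varpi:M\to[0,1]$ be a product of two continuous functions. The first takes values in $[1/2,1]$, equals $1$ on $\{|s|\le10\}$, and equals $1/2$ outside $\{|s|<11\}$. The second takes values in $[0,1]$, vanishes where $d(\cdot,o)\le89$, and equals $1$ where $d(\cdot,o)\ge90$. Every Lipschitz curve in $\mathcal U$ then satisfies

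$$\operatorname{length}(\Pi\circ x)\le\int\varpi(x)\|\dot x\|\,dt.\tag{15}$$

**(Two disturbances)** Put $j=k+1$ and $\epsilon=1/(\pi j+102)$. Suppose a controller of order $k$ attains level $(1-\epsilon^2)^{-1/2}$. We derive a contradiction. This proves (14), because $(1-\epsilon^2)^{-1/2}\ge1+\epsilon^2/2$ and $\pi j+102\le\pi k+106$.

Along every trajectory from $(o,\theta_0)$, we have

$$J(T)\triangleq\frac12\int_0^T\left(|w|^2-(1-\epsilon^2)h^2\right)dt\ge0 .$$

The first disturbance *drags* the state along a prescribed path, with $|\dot x|=b$ in $B$ and $|\dot x|=\epsilon b$ outside $B$. Since $|w|\le|\dot x|+b$,

$$\dot J\le2\|\dot x\|\ \text{ in }B,\qquad\dot J\le(1+\epsilon)\|\dot x\|\ \text{ outside }B.\tag{16}$$

The second disturbance *releases* the state by applying $w=-(1-\epsilon)(h/b)u$. The resulting closed loop is locally Lipschitz and forward complete. Outside $B$ we have $\dot x=\epsilon u$, so $\|\dot x\|\le\epsilon h^2$. Therefore

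$$\dot J\le-\epsilon(1-\epsilon)h^2\ \text{ everywhere},\qquad\dot J\le-(1-\epsilon)\|\dot x\|\ \text{ outside }B.\tag{17}$$

**(A family of trajectories)** For $z$ in the torus $\mathbb T^j$, let $\omega_z:[0,\pi j]\to S^2$ be the unit-speed path that starts at $\mathsf n$ and passes from pole to pole along the meridians $z_1,\dots,z_j$ in turn.

For $(z,l)\in X\triangleq\mathbb T^j\times[0,\pi j]$, drag the state radially from $o$ to the neck, and then along $\omega_z|_{[0,l]}$. Denote the resulting closed-loop state by $\xi(z,l)\in S^2\times\mathbb R^k$. It depends continuously on $(z,l)$. By (16), at that instant

$$J\le2+(1+\epsilon)(99+l)\le(1+\epsilon)(101+l).$$

Now release the state. Since $J\ge0$, (17) shows that its subsequent length outside $B$ is at most

$$\frac{1+\epsilon}{1-\epsilon}(101+l)\le l+103.\tag{18}$$

The first inequality in (17) also gives a time $T$, independent of $(z,l)$, before which the released state enters $B$.

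For any $\xi\in S^2\times\mathbb R^k$, let $x_\xi:[0,T]\to M$ be the path released from $\xi$, and define

$$L(\xi)=\int_0^T\varpi(x_\xi)\|\dot x_\xi\|\,dt .$$

The function $L$ is continuous. Let $O$ be the open set of $\xi$ for which $x_\xi$ stays in $\mathcal U$ and $d(x_\xi(T),o)<89$. Consider the compact set

$$Z=\{(z,l)\in X:\ L(\xi(z,l))\ge l-1\}.$$

We claim that $\xi(Z)\subset O$. On $Z$, inequality (18) and the vanishing of $\varpi$ on $B$ give

$$\int_{\{t:\,x_\xi(t)\notin B\}}(1-\varpi)\|\dot x_\xi\|\,dt\le104.\tag{19}$$

To leave $\mathcal U$, the path must cross $11\le|s|\le300$. Since $B\subset\{99<s<101\}$, this contributes at least $287/2$ to (19). To end at distance at least $89$ from $o$ after visiting $B$, the path must cross $1\le d(\cdot,o)\le89$ twice. This contributes at least $176$. Both are impossible, which proves the claim.

**(Dimension of the controller state)** Let $\Omega$ be the space of continuous paths $[0,1]\to S^2$ from $\mathsf n$ to $(-1)^j\mathsf n$. Let $\Omega'$ consist of those of length less than $\pi j$. Appendix B shows that the family $z\mapsto\omega_z$ represents a nonzero class in $H_j(\Omega,\Omega')$.

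Put $Y=\xi^{-1}(O)$, an open neighborhood of $Z$ in $X$. For $(z,l)\in Y$, let $\Gamma(z,l)\in\Omega$ be the reverse of $\Pi\circ x_{\xi(z,l)}$ followed by $\omega_z|_{[l,\pi j]}$, each affinely parametrized on half of $[0,1]$. The map $\Gamma$ is continuous. By (15), it sends $Y\setminus Z$ into $\Omega'$. Excision gives a homomorphism

$$H_j(X)\longrightarrow H_j(X,X\setminus Z)\cong H_j(Y,Y\setminus Z)\xrightarrow{\ \Gamma_*\ }H_j(\Omega,\Omega').\tag{20}$$

The two ends of the cylinder $X$ represent the same class in $H_j(X)$. We evaluate (20) on each.

The end $l=0$ lies in $Z$, and $\xi$ is constant on it. There $\Gamma$ is a fixed loop followed by $\omega_z$. The loop is contractible in $S^2$, so the image under (20) is nonzero.

On the end $l=\pi j$, the plant state is the fixed pole $(-1)^j\mathsf n$, and $\Gamma$ depends only on the controller state. Let $O_1\subset\mathbb R^k$ be the slice of $O$ over this pole, and let $O_2=O_1\cap\{L<\pi j-1\}$. By naturality of excision, the image under (20) comes from $H_j(O_1,O_2)$. Both sets are open in $\mathbb R^k$ and $j=k+1$. By (F4) and the exact sequence of the pair, this group is zero.

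The two evaluations contradict each other, which proves (14). The matching upper bound is Theorem 1. ∎

## 6. Results for the Dual Quaternion Error

For the error $h=|\mu|$ in (2), the optimum is attained at a fixed order. The controller below keeps a unit quaternion $\theta$ as its state. Write $\zeta=r^*\theta$, with components $\zeta_0,\dots,\zeta_3$, and define

$$\psi(\zeta)=\sum_{i=0}^3\zeta_i^3,\qquad\phi(\zeta)=\sum_{i=0}^3 i\,\zeta_i^2 .$$

Gradients are taken on the unit sphere, so that $(\nabla\phi)_i=2(i-\phi)\zeta_i$.

**Theorem 3 (Exactly optimal sign-independent control).** *For every $\gamma>0$, the controller*

$$u=-\gamma^{-1}\psi(\zeta)\,\mu,\qquad\dot\theta=-6\gamma^{-1}\,r\,\nabla\phi(\zeta),\qquad\theta_0=1,\tag{21}$$

*is smooth on $SO(3)\times S^3$, satisfies $|u|\le|\mu|/\gamma$, and attains level $\gamma$ for $h=|\mu|$. For every initial state in $SO(3)\times S^3$ and every $w\in L_2$, we have $\mu(t)\to0$. For this error and any effort bound $b$, $\gamma_4=\gamma_*$ and the infimum is attained.*

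*Proof.* Both $\psi$ and $\nabla\phi$ are odd, so (21) is unchanged when $r$ is replaced by $-r$. The input bound follows from $|\psi|\le1$.

Let $Q=\sum_{i<j}\zeta_i^2\zeta_j^2$. Lagrange's identity gives

$$|\nabla\phi|^2=4\sum_{i<j}(i-j)^2\zeta_i^2\zeta_j^2\ge4Q,\qquad|\nabla\psi|^2=9\sum_{i<j}\zeta_i^2\zeta_j^2(\zeta_i-\zeta_j)^2\le18Q .$$

Also $1-\psi^2=2Q+|\nabla\psi|^2/9$. Hence

$$1-\psi^2\le|\nabla\phi|^2,\qquad4|\nabla\psi|\le9|\nabla\phi|.\tag{22}$$

Consider $S=4\gamma(1-\eta\psi)+19\gamma\phi\ge0$, which vanishes at $r=\pm1$, $\theta=1$. Put $v=u+w$ and $g=19\nabla\phi-4\eta\nabla\psi$. Along a continuous choice of $r$,

$$\dot\eta=-\tfrac12\langle v,\mu\rangle,\qquad\dot\zeta=-\tfrac12r^*v\theta-6\gamma^{-1}\nabla\phi,\qquad\gamma w=\gamma v+\psi\mu .$$

By (22), $|g|\le28|\nabla\phi|$ and $\langle g,\nabla\phi\rangle\ge10|\nabla\phi|^2$. Therefore

$$\begin{aligned}\dot S+|\mu|^2-\gamma^2|w|^2&=(1-\psi^2)|\mu|^2-\gamma^2|v|^2+\gamma\langle g,\dot\zeta\rangle\\&\le(1-\psi^2)+\tfrac1{16}|g|^2-6\langle g,\nabla\phi\rangle\\&\le(1+49-60)\,|\nabla\phi|^2\le0 .\end{aligned}$$

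Integration gives (4). From any initial state, $w\in L_2$ implies $\mu\in L_2$, and Barbalat's lemma gives $\mu\to0$.

For the last assertion, take $\gamma=\gamma_*$, so that $|u|\le h/\gamma_*\le b$. Extend (21) to $\theta\in\mathbb R^4$ by evaluating it at $\theta/|\theta|$ and multiplying by a smooth radial cutoff with values in $[0,1]$ that equals one on $S^3$ and is supported near it. The sphere is invariant, so the level is unchanged. ∎

### 6.1. Practical Considerations

The controllers (10) tolerate measurement errors. Suppose they receive $\hat x$ in place of $x$, and the input is transferred to $T_xM$ by a smooth rule that is the identity when $\hat x=x$. A large ball in $\theta$ remains invariant, and on it the closed-loop vector field changes by at most a constant times $d(\hat x,x)$. Young's inequality and the last term of (13) then give, from $(o,0)$,

$$\int_0^Th^2\,dt\le\gamma^2\int_0^T|w|^2\,dt+c'\int_0^Td(\hat x,x)^2\,dt,$$

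with a controller-dependent constant $c'$ and no restriction on the noise amplitude.

Convergence is not uniform in the initial state. For $w=0$ and fixed $\theta(0)$, the map $x(0)\mapsto x(T)$ is homotopic to the identity and hence onto. Some trajectories are therefore far from the target at arbitrarily late times. This is a form of unwinding, and it explains why Theorem 1 is consistent with Bhat and Bernstein (2000). Inequality (13) still bounds the total error energy of each undisturbed trajectory by $2\gamma^2V(x(0),\theta(0))$.

## 7. Further Discussions and Conclusions

For fully actuated kinematics on compact connected manifolds without boundary, with a smooth positive effort bound, the results lead to three conclusions: *a*) smooth controllers of finite order have the same infimal attenuation level as arbitrary feedback rules; *b*) the excess level at order $k$ is $O(k^{-2})$, and this exponent is sharp in the worst case, already on $SO(3)$; *c*) a fixed order suffices when the effort metric has no conjugate points, and also for the quaternion error on $SO(3)$.

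The lower bound uses a strongly varying effort bound, and we do not claim that its rate is typical. For a general error, the proportional bound $|u|\le h/\gamma$ is reached only up to an arbitrarily small additive constant. The effort is the norm of the commanded velocity, so the application to manipulators does not cover Jacobian singularities or torque limits. The controllers have not been tested in simulation or on hardware.

## Appendix A. Construction of the function $W$

Take a Morse function on $M$ with distinct critical values. After subtracting its minimum and composing with a diffeomorphism, we obtain a Morse function $f\ge0$ that vanishes exactly at $o$. Let $x_0=o,x_1,\dots,x_I$ be its critical points.

By (F1), there is a compactly supported diffeomorphism $\Psi$ of $M\times\mathbb R$ with $\Psi(o,i)=(x_i,0)$ for $i=0,\dots,I$. Define

$$W_0=(f+s^2)\circ\Psi .$$

This function is nonnegative, vanishes exactly at $(o,0)$, and equals $f+s^2$ outside a compact set. Its critical points are the points $(o,i)$, and they are nondegenerate.

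On the compact set $\{\partial_sW_0=0\}$, we have $\|\partial_xW_0\|\ge c_0\,d(x,o)$ for some $c_0>0$. This follows from nondegeneracy near the critical points and from compactness elsewhere. With $D=2\lambda/c_0$, the function

$$W(x,s)=D\,W_0\big(x,s/\sqrt D\big)$$

satisfies (6). Moreover, $U=W-s^2$ equals $Df(x)$ for large $|s|$, as required.

## Appendix B. The meridian family

We show that $z\mapsto\omega_z$ represents a nonzero class in $H_j(\Omega,\Omega')$.

Fix a meridian. At every intermediate visit to the south pole, insert a trip to $\mathsf n$ and back along that meridian. If $j$ is odd, also append the fixed meridian to close the path, which is a homotopy equivalence of path spaces.

The family then becomes a concatenation of $j$ circles of loops. Each is either the generating circle in (F2) or its image under loop reversal. Loop reversal is a homeomorphism and the first homology group is $\mathbb Z_2$, so each circle represents the generator. The family thus represents the $j$th power of the generator, which is nonzero in $H_j(\Omega)$.

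By exactness, it remains to show that $H_j(\Omega')\to H_j(\Omega)$ is zero. Append to every path a fixed quarter circle ending on the equator. This is again a homotopy equivalence, and it takes $\Omega'$ to paths of length less than $(j+\frac12)\pi$.

A singular cycle has compact, hence equicontinuous, image. It can therefore be deformed into its inscribed geodesic polygons on a sufficiently fine common partition, and these can be reparametrized to constant speed. The polygons are no longer than the original paths, and their lengths vary continuously. Their energy is thus at most $l^2$ for some $l<(j+\frac12)\pi$.

The geodesics from $\mathsf n$ to a point of the equator have lengths $(i+\frac12)\pi$ and indices $i$, for $i=0,1,\dots$, and their endpoints are not conjugate. By (F3), the paths of energy at most $l^2$ have the homotopy type of a complex of dimension at most $j-1$. Every $j$-cycle among them is a boundary, which completes the proof.
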